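\documentclass[aps,10pt,prl,onecolumn,amssymb,amsmath,amsfonts]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rt}{\tilde r}

\begin{document}

\title{Two-sided bounds on the bulk distribution of the ratio of
consecutive level spacings in Gaussian $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Wigner-like surmise for the ratio of consecutive level spacings is
exact for $3\times3$ Gaussian matrices and is used as an approximation
for large ones. We prove that it is a bound. For every Dyson index
$\beta>0$, the exact bulk density divided by the surmise is an even,
strictly log-convex function of an explicit variable, and therefore
decreases strictly on $0<r\le1$. A second closed formula gives a bound
in the opposite direction. It follows that the surmise strictly
overestimates the mean ratio $\langle\rt\rangle$, and that its total
variation error is less than $1/16$ for all $\beta>0$. The same results
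hold for the ratio of the two central spacings in every odd dimension
$N\ge5$.
\end{abstract}

\maketitle

A standard test for quantum chaos compares the short-range fluctuations
of a spectrum with those of the Gaussian orthogonal, unitary and
symplectic ensembles (GOE, GUE, GSE). These are the cases $\beta=1,2,4$
of the joint density
\begin{equation}
\rho(e_1,\dots,e_N)\propto\prod_{i<j}(e_j-e_i)^\beta
\prod_i e^{-\beta e_i^2/2},\qquad e_1<\dots<e_N,
\label{joint}
\end{equation}
which makes sense for any $\beta>0$. In many-body physics the comparison
is usually made through the statistic of Oganesyan and Huse \cite{OH}.
From the spacings $s_i=e_{i+1}-e_i$ one forms $r=s_i/s_{i-1}$ and
$\rt=\min(r,1/r)$, in which the local level density cancels.

The reference curve for this test is due to Atas, Bogomolny, Giraud and
Roux \cite{ABGR}. They solved the case $N=3$, obtaining
\begin{equation}
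P_W(r)\propto\frac{(r+r^2)^\beta}{(1+r+r^2)^{1+3\beta/2}},
\label{surmise}
\end{equation}
and proposed it as a surmise for large $N$. Their simulations for
$\beta=1,2,4$ show a small error which always has the same shape: there
are more small ratios than \eqref{surmise} predicts, and fewer ratios
near $1$. They also expressed the large-$N$ GUE law through a Fredholm
determinant.

Later work gave exact results for $N=4$ \cite{ABGVV,Fremling}. Corps and
Rela\~no \cite{CR} deformed \eqref{surmise} by a parameter fitted to
simulations. For $\beta=2$, Nishigaki characterized the limiting law and
its finite circular analogue by differential equations, which can be
integrated numerically to high precision \cite{N1,N2}. In these works the
surmise is compared with the large-$N$ law numerically. We know of no
published proof of the sign of its error, even for one value of $\beta$,
and of no explicit error bound valid for all $\beta$.

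This Letter proves both, for the bulk limit of \eqref{joint} and for its
central ratio at odd $N\ge5$. First, we show that the exact law and the
surmise are ordered by a monotone likelihood ratio. Second, we bound the
exact law from the other side by an explicit member of the
Corps--Rela\~no family. We then pass to $N=\infty$ and deduce bounds on
$\langle\rt\rangle$ and on the total variation error. The tools are
classical: the loop equations of log-gases \cite{Johansson}, changes of
variables in the eigenvalue integral \cite{Shcherbina,BFG}, and the FKG
inequality \cite{FKG,KR}. The loop equations produce products of odd
linear statistics which have no sign pointwise, and the FKG inequality
gives their averages a sign.

\medskip
\emph{The ratio distribution and the two bounds} -- For $N=2n+3$, let
$P_N(r)$ be the density of the central ratio $r=s_{n+2}/s_{n+1}$ under
\eqref{joint}, so that $P_3=P_W$. Let $P_\infty$ be the law of the ratio
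of the two spacings adjacent to a typical point of the bulk limit
$\mathrm{Sine}_\beta$ of \eqref{joint} \cite{VV}, that is, under its Palm
measure. We show below that $P_\infty$ has a continuous density and that
$P_N\to P_\infty$. All these laws are invariant under $r\to1/r$.

We need the variable
\begin{equation}
c(r)=\frac{(r-1)(r+2)(2r+1)}{(1+r+r^2)^{3/2}},
\label{cdef}
\end{equation}
which increases from $-2$ to $2$ and satisfies $c(1/r)=-c(r)$, and the
probability densities
\begin{equation}
Q_\theta(r)\propto
\frac{(r+r^2)^\beta}{[\,3(1+r)^2+\theta(1-r)^2\,]^{1+3\beta/2}},
\qquad 0\le\theta\le1 .
\label{Qdef}
\end{equation}
This is the family of Ref.~\cite{CR}, whose parameter is
$\gamma=4\theta/(3+\theta)$. Note that $Q_1=P_W$.

\medskip\noindent
\textbf{Theorem 1.} \emph{Let $\beta>0$, and let $N\ge5$ be odd or
$N=\infty$. Then
\begin{equation}
P_N(r)=P_W(r)\,e^{\Psi_N(c(r))},
\label{main1}
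\end{equation}
where $\Psi_N$ is even and strictly convex on $(-2,2)$. In particular
$P_N/P_W$ is strictly decreasing on $(0,1]$.}

\medskip\noindent
\textbf{Theorem 2.} \emph{Under the same assumptions,
$P_N/Q_{\theta_\beta}$ is nondecreasing on $(0,1]$, where}
\begin{equation}
\theta_\beta=\frac{8\beta}{\max(3\beta+21,\;11\beta+5)} .
\label{theta}
\end{equation}

\medskip
\emph{Three levels and their environment} -- Let $N=2n+3$ with $n\ge1$.
Write the three central levels as $m+Rx_1<m+Rx_2<m+Rx_3$, with $R>0$, and
the others as $m+Rz_j$, with
\[
z_1<\dots<z_n<x_1,\qquad x_3<z_{n+1}<\dots<z_{2n}.
\]
Put $q(z)=\prod_a(z-x_a)$. We fix $m$ and $R$ in one of two ways:
\[
\text{(a)}\quad q(z)=z^3-3z-c,\quad |c|<2;\qquad\qquad
\text{(b)}\quad (x_1,x_2,x_3)=(-1,u,1),\quad |u|<1 .
\]
In chart (a) we have $\sum x_a=0$, $\sum x_a^2=6$ and $c=x_1x_2x_3$,
which gives \eqref{cdef}. In chart (b) we have $u=(1-r)/(1+r)$. We call
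$c$ or $u$ the shape parameter. In both charts $z$ belongs to
$\Omega=(-\infty,-1)^n\times(1,\infty)^n$.

After the Gaussian integration over $m$, the conditional density of
$(R,z)$ given the shape parameter is proportional to
\begin{equation}
w=R^\kappa\prod_{i<j}(z_j-z_i)^\beta\prod_j|q(z_j)|^\beta
\exp\Big[-\frac{\beta R^2}{2}
\Big(\sum_a x_a^2+\sum_j z_j^2-N\mu^2\Big)\Big],
\label{w}
\end{equation}
where $\mu=(\sum x_a+\sum z_j)/N$ and $\kappa=N-2+\beta N(N-1)/2$. We
write $\E$ for the average with this density. The quadratic form in the
exponent is bounded above and below by positive multiples of $1+|z|^2$.

In chart (a) the roots are $2\cos(\alpha+2\pi a/3)$ with $c=2\cos3\alpha$,
so that $(m,R,\alpha)$ are cylindrical coordinates for the three levels.
The discriminant of $q$ is $27(4-c^2)$. Hence $c$ has density
proportional to $(4-c^2)^{(\beta-1)/2}\Phi(c)$, where
$\Phi(c)=\int w\,dR\,dz$. For $N=3$ the function $\Phi$ is constant, and
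therefore
\begin{equation}
\Psi_N=\ln\Phi+\text{const}.
\label{PsiPhi}
\end{equation}
In chart (b), $u$ has density proportional to $(1-u^2)^\beta h(u)$, where
$h(u)=\int w\,dR\,dz$. The reflection $J:z_j\mapsto-z_{2n+1-j}$ changes
the sign of the shape parameter, so $\Phi$ and $h$ are even.

Call a function $O$ on $\Omega$ \emph{odd decreasing} if $O(Jz)=-O(z)$
and $O$ is nonincreasing in each $z_j$. It may also depend on $R$. If $O$
and $O'$ are odd decreasing, with $O$ integrable and $O'$ bounded on the
support of $w$, then in either chart
\begin{equation}
\E\,O\le0\ \ \text{when the shape parameter is}\ge0,
\qquad\qquad \E\,[OO']\ge0\ \ \text{always}.
\label{sign}
\end{equation}
To prove this we use the following result \cite{KR}. If two probability
densities on a product of intervals satisfy
$f_1(z\wedge z')f_2(z\vee z')\ge f_1(z)f_2(z')$, with coordinatewise
minimum and maximum, then $f_2$ stochastically dominates $f_1$. If this
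holds with $f_1=f_2$, then any two nonincreasing functions have
nonnegative covariance.

Fix $R$, and extend $w$ by zero to all of $\Omega$. As a function of $z$
and the shape parameter jointly, $w$ is a product of three kinds of
factors: functions of one variable, the factor $e^{\beta R^2N\mu^2/2}$,
and factors $(b-a)_+^\beta$ in which $a$ and $b$ are increasing functions
of two different variables. In chart (a) this uses that $z^3-3z$
increases on each half-line of $|z|>1$. Each factor is log-supermodular,
and so is their product. Thus $z$ is stochastically increasing in the
shape parameter $v$, and for $v\ge0$ the averages at fixed $R$ satisfy
$\E_{v,R}\,O\le\E_{-v,R}\,O=-\E_{v,R}\,O$. For $v\le0$ the inequality is
reversed. The averages of $O$ and $O'$ therefore never have opposite
signs, and $\E_{v,R}[OO']\ge\E_{v,R}O\;\E_{v,R}O'\ge0$. Averaging over
$R$ gives \eqref{sign}.

The second tool is integration by parts. For a vector field $Y$ in the
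variables $(R,z)$, set $\delta(Y)=\operatorname{div}Y+Y\ln w$. Then
\begin{equation}
\E\,[\,H\,\delta(Y)+YH\,]=0 .
\label{loop}
\end{equation}
For the fields and functions $H$ used below there are no boundary terms
at any $\beta>0$. Indeed $w$ vanishes on the boundary of its support, its
gradient has only integrable singularities of order
$(\text{distance})^{\beta-1}$, and the mass of $\{|z|>K\}$ is
$O(K^{-2-3\beta})$. When $Y=\sum_j\chi(z_j)\partial_{z_j}$ we write
$\delta[\chi]$ for $\delta(Y)$:
\begin{equation}
\delta[\chi]=\Big(1-\frac\beta2\Big)\sum_j\chi'(z_j)
+\frac\beta2\sum_{i,j}\frac{\chi(z_i)-\chi(z_j)}{z_i-z_j}
+\beta\sum_j\chi(z_j)\Big[\frac{q'(z_j)}{q(z_j)}-R^2(z_j-\mu)\Big].
\label{delta}
\end{equation}
The diagonal terms of the double sum are $\chi'(z_j)$.

\medskip
\emph{The surmise as a bound} -- We prove Theorem 1 for finite $N$,
working in chart (a). Define
\[
\phi(z)=\frac1{z^2-1},\qquad \phi_j=\phi(z_j)>0,\qquad
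U_k=\sum_j\phi_j^k,\qquad X_k=\sum_jz_j\phi_j^k,\qquad G=X_1-R^2\mu .
\]
We shall use the derivatives
\begin{equation}
\phi'=-2z\phi^2,\qquad (z\phi)'=-\phi-2\phi^2,\qquad
(z\phi^2)'=-3\phi^2-4\phi^3,\qquad (z\phi^3)'=-5\phi^3-6\phi^4 .
\label{der}
\end{equation}
They show in particular that $G$ and $X_3$ are odd decreasing.

Take the numbers $\omega_j=q(z_j)$ as integration variables. They range
over the cone
$\omega_1<\dots<\omega_n<0<\omega_{n+1}<\dots<\omega_{2n}$, which does
not depend on $c$. Since $q'=3/\phi$,
\[
\Phi(c)\propto\int R^\kappa e^{-3\beta R^2}\prod_j|\omega_j|^\beta\,
e^{L}\,dR\,d\omega,\qquad
L=\beta\sum_{i<j}\ln(z_j-z_i)+\sum_j\ln\phi_j
-\frac{\beta R^2}{2}\Big(\sum_jz_j^2-N\mu^2\Big).
\]
Let a dot denote $\partial_c$ at fixed $R$ and $\omega$, so that
$\dot z_j=\phi_j/3$. For $c$ in a compact subinterval of $(-2,2)$, these
velocities and their divided differences are bounded. We may therefore
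differentiate under the integral, and we get
\begin{equation}
(\ln\Phi)''=\E\,\ddot L+\operatorname{Var}\dot L\ \ge\ \E\,\ddot L .
\label{var}
\end{equation}
The identity $(\phi_i-\phi_j)/(z_i-z_j)=-(z_i+z_j)\phi_i\phi_j$ gives
\[
3\dot L=(\beta-2)X_2-\beta X_1U_1-\beta R^2(X_1-\mu U_1).
\]
Differentiating again with \eqref{der},
\begin{equation}
9\ddot L=-(\beta-2)(3U_3+4U_4)+\beta(U_1+R^2)(U_2+2U_3)
+2\beta GX_3+\frac{\beta R^2U_1^2}{N}.
\label{L2}
\end{equation}

The first term is negative when $\beta>2$. We compensate it with the loop
equation for $\chi=z\phi^3$. From $z^2\phi^3=\phi^2+\phi^3$ and
$\phi_i-\phi_j=-(z_i^2-z_j^2)\phi_i\phi_j$ one finds
\[
\frac{\chi(z_i)-\chi(z_j)}{z_i-z_j}
=-\phi_i\phi_j\big[\phi_i+\phi_j
+(1+z_iz_j)(\phi_i^2+\phi_i\phi_j+\phi_j^2)\big].
\]
Equation \eqref{delta} then reads
\begin{equation}
\delta[z\phi^3]=\Big(\frac\beta2-1\Big)(5U_3+6U_4)
+3\beta\sum_j\frac{z_j\phi_j^2}{q(z_j)}
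-\beta\Big[(U_1+R^2)(U_2+U_3)+GX_3+\frac{U_2^2+X_2^2}{2}\Big].
\label{ward}
\end{equation}
For $z$ outside $[x_1,x_3]$, the numbers $z$ and $q(z)$ have the same
sign. With $t=|z|>1$ we have $|q(z)|\le t^3-3t+2=(t-1)^2(t+2)$, so
\[
\frac{z}{q(z)}\ge\frac{t}{(t-1)^2(t+2)}
=\phi+\frac{2(t+1)}{t+2}\,\phi^2\ge\phi+\frac43\phi^2 .
\]
The middle term of \eqref{ward} is thus at least $\beta(3U_3+4U_4)$.
Adding two thirds of \eqref{ward} to \eqref{L2}, we obtain the pointwise
inequality
\begin{equation}
\begin{split}
9\ddot L+\tfrac23\delta[z\phi^3]\ \ge\ &
\tfrac23(\beta+4)U_3+\tfrac23(\beta+6)U_4\\
&+\frac\beta3\big[(U_1+R^2)(U_2+4U_3)-U_2^2-X_2^2\big]
+\frac{4\beta}3GX_3 .
\end{split}
\label{key}
\end{equation}
By the Cauchy--Schwarz inequality, $U_2^2\le U_1U_3$ and
$X_2^2\le U_1\sum_jz_j^2\phi_j^3=U_1(U_2+U_3)$. The square bracket is
therefore nonnegative. Moreover $\E[GX_3]\ge0$ by \eqref{sign}, and
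$\E\,\delta[z\phi^3]=0$ by \eqref{loop}. Equations \eqref{PsiPhi},
\eqref{var} and \eqref{key} give
\begin{equation}
\Psi_N''(c)\ \ge\ \frac{2(\beta+4)}{27}\,\E\,U_3\ >\ 0 .
\label{curv}
\end{equation}
This proves Theorem 1 for finite $N$.

\medskip
\emph{The opposite bound} -- We now prove Theorem 2 for finite $N$,
working in chart (b) with $0\le u<1$. Put $y_j=1/z_j\in(-1,1)$, and
define the positive linear functional
$\nu[g]=R^2g(0)+\sum_jy_j^2\,g(y_j)$. Let $p_k=\nu[y^{k-2}]$ for
$k=2,3,4$, and
\[
B=\nu\Big[\frac1{1-u^2y^2}\Big],\quad
C=\nu\Big[\frac1{1-y^2}\Big],\quad
O_1=\nu\Big[\frac{y}{1-y^2}\Big],\quad
O_u=\nu\Big[\frac{u^2y}{1-u^2y^2}\Big].
\]
Then $|p_3|\le p_2$ and $0\le p_4\le p_2\le B$. Each of $p_3$, $O_1$,
$O_u$ and $O_1-O_u$ is a sum of odd powers of the $y_j$ with nonnegative
coefficients, and so is odd decreasing.

The force exerted by the environment at a point $x$ is proportional to
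\[
A(x)=\sum_j\frac1{z_j-x}+R^2(x-\mu)=A(0)+x\,\nu\Big[\frac1{1-xy}\Big].
\]
From \eqref{w} we have $h'/h=-\beta\,\E A(u)$. With
$T=A(-1)+A(u)+A(1)$,
\begin{equation}
A(u)=A(0)+uB+O_u,\qquad T=3A(0)+uB+2O_1+O_u .
\label{AT}
\end{equation}

We use two fields, which translate and dilate the three central levels
relative to the others. The first is $\chi=1$. The second is
$Y=R\partial_R-\sum_j(z_j-u/3)\partial_{z_j}$. Using
$\sum_j(z_j-\mu)=-\sum_a(x_a-\mu)$ and the value of $\kappa$, one finds
\begin{equation}
\delta[1]=\beta T,\qquad \delta(Y)=3\beta+2-2\beta D,\qquad
2D=\sum_a\Big(x_a-\frac u3\Big)A(x_a)=2C+uA(u)-\frac u3T .
\label{TD}
\end{equation}
By \eqref{AT}, $D=\nu[d]$ with
\[
d(y)=\frac{1-uy/3}{1-y^2}+\frac{u^2}{3(1-uy)} .
\]
Equation \eqref{loop} with $H=1$ gives $\E T=0$ and $2\E D=3+2/\beta$.
Also $3A(u)-T=2uB-2(O_1-O_u)$, and $\E[O_1-O_u]\le0$ by \eqref{sign}.
Hence
\begin{equation}
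2\,\E C+u\,\E A(u)=3+\frac2\beta,\qquad 3\,\E A(u)\ge2u\,\E p_2 .
\label{two}
\end{equation}
These two relations close once we prove
\begin{equation}
\E p_2\ge\theta_\beta\,\E C .
\label{closure}
\end{equation}

For this we take $\chi=z^{-3}$ in \eqref{delta}:
\[
\delta[z^{-3}]=\Big(\frac{3\beta}2-3\Big)p_4+2\beta(C-p_2)
+\beta\,\nu\Big[\frac{y^2}{1-uy}\Big]
-\beta\Big[A(0)p_3+\frac{p_2^2-R^4}{2}\Big].
\]
Its mean is zero, and $1/(1-uy)\ge1/2$. Therefore
\begin{equation}
2\beta\,\E[C-p_2]+(2\beta-3)\,\E p_4
\le\beta\,\E\big[A(0)p_3+\tfrac12p_2^2\big].
\label{step1}
\end{equation}
Next, \eqref{loop} with $\chi=1$ and $H=p_3$ gives
$\beta\,\E[Tp_3]=3\,\E p_4$. Since $\E[(2O_1+O_u)p_3]\ge0$ by
\eqref{sign}, Eq.~\eqref{AT} yields
\begin{equation}
\beta\,\E[A(0)p_3]\le\E p_4-\frac{\beta u}{3}\,\E[Bp_3].
\label{step2}
\end{equation}
The remaining quadratic terms are bounded pointwise. As
$-Bp_3\le-p_2p_3+p_2(B-p_2)$, we have
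\begin{equation}
\frac{p_2^2}2-\frac u3Bp_3
\le\frac{p_2}2\,\nu\Big[1-\frac{2uy}3+\frac{2u^3y^2}{3(1-u^2y^2)}\Big]
\le\frac{p_2D}2 .
\label{step3}
\end{equation}
To check the last step, put $a=uy$ and use $u^3/(1-a^2)\le1/(1-y^2)$. The
function $d(y)$ exceeds the function in square brackets by at least
\[
\frac13\Big[a+\frac{u^2}{1-a}+(1-a)y^2\Big]\ge\frac{a+2|a|}3\ge0 .
\]
Finally, $Yp_2=2p_2-\frac23up_3$, so \eqref{loop} with $H=p_2$ gives
\begin{equation}
2\beta\,\E[p_2D]=(3\beta+4)\,\E p_2-\tfrac23u\,\E p_3
\le(3\beta+5)\,\E p_2 .
\label{step4}
\end{equation}
Combining \eqref{step1}--\eqref{step4},
\[
8\beta\,\E C\le(11\beta+5)\,\E p_2+8(2-\beta)\,\E p_4 .
\]
Since $0\le p_4\le p_2$, this implies \eqref{closure}.

From \eqref{two} and \eqref{closure} we conclude that
\[
-\frac{h'(u)}{h(u)}=\beta\,\E A(u)
\ge\frac{(3\beta+2)\,\theta_\beta u}{3+\theta_\beta u^2}.
\]
Thus $h(u)(3+\theta_\beta u^2)^{1+3\beta/2}$ is nonincreasing on $[0,1)$.
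Under $Q_\theta$ the density of $u$ is proportional to
\begin{equation}
(1-u^2)^\beta(3+\theta u^2)^{-1-3\beta/2}.
\label{Qu}
\end{equation}
As $u$ is a decreasing function of $r$, Theorem 2 follows for finite $N$.

\medskip
\emph{Large-$N$ limit} -- Let $\sigma$ be the vector of the four spacings
around a typical point of $\mathrm{Sine}_\beta$, two on each side. We
first show that the four spacings around the central level, multiplied by
$\sqrt{8N}$, converge in law to $\sigma$. For $\beta\ge1$ this is a
consequence of gap universality \cite{EY}. The argument below covers all
$\beta>0$. It rests on the monotonicity of the spacings under Dyson's
Brownian motion, an idea used by Tsai \cite{Tsai}.

Let $\Gamma(a,b)$ be the law of the four spacings around the level with
$a$ levels below it and $b$ above it, in the ensemble \eqref{joint} of
size $a+b+1$. We claim that $\Gamma(a,b)$ is stochastically nonincreasing
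in $b$, and hence in $a$ by reflection. For $\eta>0$ set
\[
\mathcal H=\frac12\sum_ie_i^2
+\sum_{i<j}\Big[\frac\eta{e_j-e_i}-\ln(e_j-e_i)\Big],\qquad
de=-\nabla\mathcal H\,d\tau+\sqrt{2/\beta}\,dW .
\]
If $s_*$ is the smallest spacing, summing the forces on the levels above
it gives $|\nabla\mathcal H|\ge\eta N^{-1/2}s_*^{-2}-|e|$, whereas
$\Delta\mathcal H=O(1+s_*^{-3})$. The generator applied to $\mathcal H$
is therefore at most a constant times $1+|e|^2$. So $\mathcal H$ is a
Lyapunov function, and there is no collision or explosion. By uniform
convexity, the law of $e$ converges to the density proportional to
$e^{-\beta\mathcal H}$.

With $f(s)=1/s+\eta/s^2$, the drift of $s_i$ is
\[
-s_i+2f(s_i)+\sum_{j\ne i,i+1}\big[f(\ell_j+s_i)-f(\ell_j)\big],
\]
where $\ell_j$, the distance from $e_j$ to $[e_i,e_{i+1}]$, is a sum of
other spacings. Since $f$ is decreasing and convex, each bracket is
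negative and nondecreasing in $\ell_j$. Run the systems of sizes $N$ and
$N+1$ with the same $W_1,\dots,W_N$, starting from
$s_i^{(N)}>s_i^{(N+1)}$ for $i<N$. The differences
$s_i^{(N)}-s_i^{(N+1)}$ are differentiable in $\tau$. At the first time
one of them vanished, its derivative would be strictly positive because
of the extra level, which is impossible. Letting $\tau\to\infty$ and then
$\eta\to0$ proves the claim.

Now write $N=2k+1$ and $l=\lfloor\varepsilon k\rfloor$, with
$\varepsilon>0$ small. For $|j|\le l$ we have, in the stochastic order,
\begin{equation}
\Gamma(k+l+j,\,k+l-j)\ \preceq\ \Gamma(k,k)\ \preceq\
\Gamma(k-l+j,\,k-l-j).
\label{sandwich}
\end{equation}
On averaging over $j$, the outer terms become averages over the $2l+1$
central levels of ensembles of size $M=N\pm2l$.

Valk\'o and Vir\'ag \cite{VV} proved that for $\beta>0$ and $|\xi|<1$ the
points $\sqrt{8M(1-\xi^2)}\,(e_i-\xi\sqrt{2M})$ converge in law to
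$\mathrm{Sine}_\beta$, a simple stationary process of intensity $1/2\pi$.
Let $\mathbf s_i$ be the four spacings around $e_i$. For
$g\in C_c((0,\infty)^4)$ and $\psi\in C_c((-1,1))$, their theorem implies
\[
\Big\langle\frac1M\sum_i\psi\Big(\frac{e_i}{\sqrt{2M}}\Big)\,
g(\sqrt{8M}\,\mathbf s_i)\Big\rangle\ \longrightarrow\
\frac2\pi\int\psi(\xi)\sqrt{1-\xi^2}\,
\Big\langle g\Big(\frac{\sigma}{\sqrt{1-\xi^2}}\Big)\Big\rangle\,d\xi .
\]
To see this, insert
$1=4M\int\zeta\big(\sqrt{8M}(e_i-\xi\sqrt{2M})\big)\,d\xi$, where $\zeta$
is a continuous bump of integral $1$. At fixed $\xi$ the sum of the terms
$\zeta g$ is a vaguely continuous function of the configuration. It is
uniformly bounded, because the contributing rescaled levels are separated
by a fixed distance. Dominated convergence then applies.

By the semicircle law \cite{Johansson}, the $2l+1$ central levels are, up
to $o(M)$ of them, those in a fixed window $|\xi|\le O(\varepsilon)$.
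After scaling by $\sqrt{8N}$, each averaged outer term of
\eqref{sandwich} therefore converges to a mixture of the laws of
$\lambda\sigma$ with $|\lambda-1|\le O(\varepsilon)$. Testing against
bounded continuous increasing functions and letting $\varepsilon\to0$
gives the convergence of the central spacings to $\sigma$.

In particular the law of $c$ converges weakly to a probability measure on
$(-2,2)$. The functions $e^{\Psi_N}$ are nonnegative and convex, with
locally bounded integrals, so they converge locally uniformly. The limit
is log-convex and not identically zero, hence positive. Thus
$\Psi_N\to\Psi_\infty$ locally uniformly, with $\Psi_\infty$ even and
convex, and $P_N\to P_\infty$ pointwise. This gives \eqref{main1} and
Theorem 2 for $N=\infty$.

It remains to prove that $\Psi_\infty$ is strictly convex. Let $I$ be a
nonempty open interval with closure in $(-2,2)$. The density of $c$ is
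bounded on $I$ uniformly in $N$, so \eqref{curv} gives
\[
\int_I\Psi_N''\,dc\ \ge\ K_I\,
\big\langle\phi(z_{n+1})^3\,\mathbf 1_{c\in I}\big\rangle ,
\]
with $K_I>0$ independent of $N$. Both $c$ and $z_{n+1}$ are continuous
scale-invariant functions of the central spacings. By lower
semicontinuity, the lower limit of the last average is at least its value
for $\sigma$, which is positive. The measure $\Psi_\infty''$ therefore
gives positive mass to the closure of every such $I$. This completes the
proof of both theorems.

\medskip
\emph{Applications} -- Write $\langle\cdot\rangle_N$,
$\langle\cdot\rangle_W$ and $\langle\cdot\rangle_Q$ for averages under
$P_N$, $P_W$ and $Q_{\theta_\beta}$.

\medskip\noindent
\textbf{Corollary.} \emph{Let $\beta>0$, and let $N\ge5$ be odd or
$N=\infty$. There is $r_0\in(0,1)$ such that $P_N-P_W$ is positive on
$(0,r_0)$ and negative on $(r_0,1]$. For every strictly increasing $g$
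for which the averages are finite,
\begin{equation}
\langle g(\rt)\rangle_Q\le\langle g(\rt)\rangle_N
<\langle g(\rt)\rangle_W .
\label{means}
\end{equation}
Moreover,}
\begin{equation}
\frac12\int_0^\infty|P_N-P_W|\,dr
\le(1-\theta_\beta)\,\frac{3\beta+2}{8(2\beta+5)}<\frac1{16}.
\label{TV}
\end{equation}

The first two statements follow from Theorems 1 and 2, since the three
densities all give mass $1/2$ to $(0,1]$. For the third, the left side of
\eqref{TV} equals
$\mathrm{Prob}_N(\rt<r_0)-\mathrm{Prob}_W(\rt<r_0)$. By Theorem 2 this
can only increase when $P_N$ is replaced by $Q_{\theta_\beta}$. It is
thus at most the total variation distance between $Q_{\theta_\beta}$ and
$Q_1$.

Let $\mathrm{sd}_\theta$ denote the standard deviation under $Q_\theta$.
Differentiating the normalized form of \eqref{Qu} in $\theta$ bounds that
distance by
\[
\frac{3\beta+2}{4}\int_{\theta_\beta}^1
\mathrm{sd}_\theta\Big(\frac{u^2}{3+\theta u^2}\Big)\,d\theta
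\le\frac{3\beta+2}{12}\int_{\theta_\beta}^1
\mathrm{sd}_\theta(u^2)\,d\theta .
\]
Integrating the derivative of
$u^3(1-u^2)^{\beta+1}(3+\theta u^2)^{-1-3\beta/2}$ over $(-1,1)$ shows
that $(2\beta+5)\langle u^4\rangle\le3\langle u^2\rangle$ under
$Q_\theta$. Hence
\[
\mathrm{sd}_\theta(u^2)^2
\le\frac{3\langle u^2\rangle}{2\beta+5}-\langle u^2\rangle^2
\le\frac{9}{4(2\beta+5)^2},
\]
which gives the first inequality in \eqref{TV}. The second reduces to
$36\beta^2-49\beta+21>0$ for $\beta\le2$ and to $4\beta^2+23\beta+5>0$
for $\beta\ge2$. Both hold, the first because its discriminant is
negative.

For $\beta=1$ and $b=3/\theta$, elementary integration of \eqref{Qu}
gives $\langle\rt\rangle=b+1-\sqrt{b(b+1)}$ and
$\langle r\rangle=(2b+1)/(b+1)$. Taking $b=9$ and $b=3$, and noting that
$\langle r\rangle=\frac12\langle\rt+1/\rt\rangle$, we obtain for the bulk
of the GOE
\[
10-3\sqrt{10}\le\langle\rt\rangle_\infty<4-2\sqrt3,\qquad
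\frac74<\langle r\rangle_\infty\le\frac{19}{10}.
\]
Table~\ref{tab} lists the bounds for the three classical ensembles. The
three intervals for $\langle\rt\rangle$ are disjoint and lie above the
Poisson value $2\ln2-1$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & GOE & GUE & GSE\\
\hline\hline
$\theta_\beta$ & $1/3$ & $16/27$ & $32/49$\\
\hline
Lower bound $\langle\rt\rangle_Q$ (rounded down)
 & $0.513$ & $0.587$ & $0.663$\\
Numerical value from Ref.~\cite{ABGR}
 & $0.5307$ & $0.5996$ & $0.6744$\\
Upper bound $\langle\rt\rangle_W$ (rounded up)
 & $0.5359$ & $0.6027$ & $0.6762$\\
\hline
Total variation bound \eqref{TV} & $5/84$ & $11/243$ & $17/364$\\
\hline
\end{tabular}
\caption{Bounds for the bulk limit and for the central ratio at odd
$N\ge5$. The large-$N$ numerical values are shown for comparison and are
not used in the proofs.}
\label{tab}
\end{table}

The results for $N=\infty$ extend beyond Gaussian matrices. For real
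symmetric and complex Hermitian Wigner matrices whose entries have
subexponential tails, finitely many consecutive rescaled spacings at any
bulk index have the same limit law as in the GOE or GUE \cite{EY}. The
limiting ratio distribution of these matrices therefore satisfies
Theorems 1 and 2 with $\beta=1$ or $2$.

\medskip
\emph{Conclusion} -- For every $\beta>0$, the bulk law of $\rt$ lies
between two elementary laws in the likelihood ratio order, and the upper
one is the Wigner-like surmise. This proves the sign pattern of the error
observed in Ref.~\cite{ABGR} and bounds its size uniformly in $\beta$.

We do not expect $\theta_\beta$ or the constant $1/16$ to be optimal. The
fits of Ref.~\cite{CR} correspond to $\theta=3/4$ for the GOE and
$\theta=6/7$ for the GUE. At finite $N$ the proof uses reflection
symmetry in \eqref{sign}, and so covers only the central ratio in odd
dimension. Whether $P/P_W$ is log-convex in $c$ at every position of a
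finite spectrum remains open.

\end{document}
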